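# Speed versus Robustness in Consensus Networks: Nearly Matching Bounds for Bounded-Degree Graphs with Node Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sarkar, Roozbehani and Dahleh compared the convergence time $t$ of a consensus network with the spectral norm $p$ of its projected Gramian, and found the two proportional in common examples. We show that they compete once the communication graph is fixed. Every primitive stochastic matrix on a graph with algebraic connectivity $\lambda$ satisfies $tp=\Omega(1/\lambda)$ and $p=\Omega(\lambda^{-1/2})$, even if every node holds $N$ state variables, for any $N$. We refine this bound with a finite-horizon version of $\lambda$. On every connected $n$-node graph of bounded degree, and for every deadline, the refined bound is attained up to polylogarithmic factors in $t$ and $p$. The construction uses fixed nonnegative weights and $N=O(\log^2 n)$. One state per node suffices on the binary tree, but not on the line.

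## I. Introduction

This paper asks how robust a consensus network on a given graph can be if it must converge by a given time. Sarkar, Roozbehani and Dahleh [1] measure robustness through the Gramian of the network projected away from consensus. For a network of dimension $n$ with invariant distribution $\pi$, they place its spectral norm $p$ between the orders $t/n$ and $(\pi_{\max}/\pi_{\min})t$. They observe that $p/t$ stays constant for the lazy star and cycle, and leave tighter general bounds open. Both of their bounds increase with $t$, which suggests that speed and robustness can be improved together.

Noise amplification has been optimized over symmetric weights [2] and expressed through hitting times for reversible ones [3]. Trade-offs between settling time and noise amplification are known for momentum methods in optimization [4], [5]. These are the closest analogues of our product bound, but they concern specific families of algorithms and are stated in terms of a condition number.

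Speed alone is better understood. Asymmetric weights can give size-independent eigenvalue gaps [6] and convergence in about the diameter [7]. Lifted Markov chains, which add states but preserve the invariant distribution, are limited by the conductance [8]. Relaxed lifts reach the diameter [9], [10], without control of the Gramian. Memory with signed coefficients gives a square-root acceleration [11], but leaves the class of stochastic matrices. To our knowledge, the best achievable $p$ on a given graph has not been determined, with or without a deadline.

We introduce a graph parameter $\lambda_T$, the algebraic connectivity at horizon $T$, and show that the best robustness at deadline $T$ is governed by

$$\Gamma(T)=\max\Big\{\frac1{\sqrt\lambda},\ \frac1{T\lambda_T}\Big\}.$$

- Every network with $t\le T$ has $p\ge\Gamma(8T)/8$, whatever its weights and memory.
- On a connected graph of maximum degree $\Delta$, if $\Gamma(T)<\infty$, some network with $O(\log^2 n)$ states per node has $t=O(T\log^3 n)$ and $p=O(\Delta\,\Gamma(T)\log^8 n)$.

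For bounded degree, and with memory allowed, the lower bound can therefore be improved only by polylogarithmic factors, on each individual graph. The optimal $p$ is then $\lambda^{-1/2}$ up to such factors, whereas symmetric weights need order $\lambda^{-1}$.

Several tools are borrowed. Our $\lambda^{-1/2}$ lower bound is a singular value argument of the kind used in [12], [13]. We use Maz'ya's truncation method [14], quadratically regularized flows [15], and the cut-matching argument of Khandekar, Rao and Vazirani [16]. The parameter $\lambda_T$ is in the spirit of hop-constrained expansion [17].

Sections II and III give the notation and the model. Section IV contains the main results, Section V treats networks with one state per node, and Section VI concludes. The construction is in the Appendix.

## II. Mathematical Notation

**Matrix Theory:** $\mathbf 1$ is the all-ones vector, $\mathbf 1_S$ is the indicator of $S$, and $Q$ is the orthogonal projection onto $\mathbf 1^\perp$. Unmarked vector norms are Euclidean, and $\|A\|_\infty$ is the largest absolute row sum. We write $a_+=\max\{a,0\}$.

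**Order Notation:** The constants in $O,\Omega,\Theta$ are absolute. We set $\ell=\lceil\log_2 n\rceil$, and a tilde hides powers of $\ell$.

**Graph Theory:** $G=(V,E)$ is a connected undirected graph with $n\ge2$ nodes, maximum degree $\Delta$ and diameter $D$. For $f:V\to\mathbb R$, let $\mathcal E(f)=\sum_{uv\in E}(f_u-f_v)^2$. The algebraic connectivity is $\lambda=\min\mathcal E(f)/\|Qf\|^2$ over nonconstant $f$. A Fiedler vector is a unit minimizer orthogonal to $\mathbf 1$.

**Miscellaneous:** $(X_k)$ is the Markov chain with transition matrix $A$, and $\mathbb E_i$ is expectation given $X_0=i$.

## III. Preliminaries

We consider the dynamics $x(k+1)=Ax(k)+\omega(k)$, where $\omega$ is a disturbance.

**Definition 1.** A *network on $G$ with $N$ states per node* is a primitive row-stochastic matrix $A$, indexed by $V\times\{1,\dots,N\}$, such that $A_{(u,a),(v,b)}=0$ unless $u=v$ or $uv\in E$.

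A function on $V$ is extended to the states by copying its value $N$ times.

**Definition 2** (following [1]). Let $\pi$ be the invariant distribution of $A$, and let $P$ solve $P=(QA)P(QA)^T+I$. The convergence time and the robustness measure are

$$t_A=\min\{k:\|A^k-\mathbf 1\pi^T\|_\infty<1/2\},\qquad p_A=\|P\|_2 .$$

**Remark 1.** A network with $N>1$ is an ordinary consensus network of dimension $nN$. Every state receives its own disturbance and counts toward the disagreement. The weights may be directed and need not use every edge.

For $x\perp\mathbf 1$, write $x_k=(A^T)^kx$. Then $x_k\perp\mathbf 1$ and $x_k=((QA)^T)^kx$. Since $P\mathbf 1=\mathbf 1$ and $P\succeq I$,

$$p_A=\max_{x\perp\mathbf 1,\ \|x\|=1}\ \sum_{k\ge0}\|x_k\|^2. \tag{1}$$

Stochasticity and the definition of $t_A$ give

$$\|x_{k+1}\|_1\le\|x_k\|_1,\qquad \|x_{k+t_A}\|_1\le\tfrac12\|x_k\|_1. \tag{2}$$

**Proposition 1.** *Every vector $f$ satisfies $\|Qf\|\le2p_A\|Q(I-A)f\|$.*

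*Proof.* Put $x=Qf$ and $a_k=x_k^Tf$. Then $a_0=\|x\|^2$, $|a_k|\le\|x_k\|\|x\|$, and $a_k-a_{k+1}=x_k^TQ(I-A)f$. Hence

$$\|x\|^4=\sum_k(a_k^2-a_{k+1}^2)\le\|Q(I-A)f\|\,\|x\|\sum_k\|x_k\|\big(\|x_k\|+\|x_{k+1}\|\big).$$

By (1) and Cauchy–Schwarz, the last sum is at most $2p_A\|x\|^2$. ∎

## IV. Convergence Time Against Robustness

We first define the graph parameter, then prove the lower bound, and finally show that it is nearly attained.

### A. Algebraic Connectivity at a Finite Horizon

In $T$ steps, information travels at most $T$ edges. A function that changes by much less than $1/T$ per edge therefore changes little along any route usable in time $T$. This motivates ignoring small slopes.

**Definition 3.** A *ramp* is a function $f:V\to[0,1]$ that equals $0$ on at least $n/2$ nodes and equals $1$ somewhere. For $T\ge1$, let

$$\mathcal E_T(f)=\sum_{uv\in E}\Big(|f_u-f_v|-\frac1T\Big)_+^2,\qquad \lambda_T=\inf_{f\text{ ramp}}\frac{\mathcal E_T(f)}{|\{f=1\}|}.$$

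The parameter $\lambda_T$ is nondecreasing in $T$. It is positive for $T>D$, because every ramp changes by at least $1/D$ on some edge.

**Proposition 2.** *For all $T$, $\lambda_T\le12\lambda$. For $T\ge T_*:=8\ell\sqrt{\Delta/\lambda}$, also $\lambda_T\ge\lambda/512$.*

*Proof.* Subtract a median from a Fiedler vector, and take positive and negative parts. Their energies sum to at most $\lambda$, and their squared norms sum to at least $1$. So one of them, $g\ne0$, has $\mathcal E(g)\le\lambda\|g\|^2$, and it vanishes on at least $n/2$ nodes.

For $j\in\mathbb Z$, let $f_j=\min\{(2^{-j}g-1)_+,1\}$. We have $\sum_j2^j|f_j(u)-f_j(v)|=|g_u-g_v|$ and $\{f_j=1\}=\{g\ge2^{j+1}\}$. Thus

$$\frac{\lambda_T}{12}\|g\|^2\le\lambda_T\sum_j4^j|\{f_j=1\}|\le\sum_j4^j\mathcal E(f_j)\le\mathcal E(g)\le\lambda\|g\|^2.$$

For the second claim, let $f$ be a ramp. Put $a_0=1$ and $a_{j+1}=a_j-\delta_j$, where $\delta_j=\frac1{2\ell}+\frac18 2^{-j/2}$. Then $a_\ell>0$, so the counts $s_j=|\{f\ge a_j\}|$ satisfy $s_\ell\le n/2$. Hence there is a first $j<\ell$ with $s_{j+1}\le2s_j$, and for this index $s_j\ge2^js_0$.

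Let $g=\min\{(f-a_{j+1})_+,\delta_j\}$. It vanishes on at least half the nodes, so $\|Qg\|^2\ge\|g\|^2/2$. It varies on at most $2\Delta s_j$ edges. Therefore

$$\tfrac12\lambda\delta_j^2s_j\le\mathcal E(g)\le2\mathcal E_T(f)+4\Delta s_j/T^2 .$$

For $T\ge T_*$, the last term is at most $\lambda\delta_j^2s_j/4$. So $\mathcal E_T(f)\ge\lambda\delta_j^2s_j/8\ge\lambda s_0/512$. ∎

### B. A Lower Bound for All Weights

**Theorem 1.** *Let $A$ be a network on $G$ with any number of states per node, and let $t=t_A$, $p=p_A$. Then*

$$t\,p\,\lambda_{8t}\ge\frac1{64},\qquad t\,p\ge\frac1{768\lambda},\qquad p\ge\frac1{\sqrt{8\lambda}} .$$

*Proof.* Let $f$ be a ramp, with $S=\{f=1\}$ and $Z=\{f=0\}$. Extend $f$ and $x=\mathbf 1_S-\frac{|S|}{|Z|}\mathbf 1_Z$ to the states, and put $s=N|S|$. Then

$$x\perp\mathbf 1,\qquad x^Tf=s,\qquad \|x\|_1=2s,\qquad \|x\|^2\le2s.$$

Since $x_t$ sums to zero and $0\le f\le1$, (2) gives $x_t^Tf\le\|x_t\|_1/2\le s/2$. So $y=\sum_{k<t}x_k$ satisfies

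$$y^T(I-A)f=(x-x_t)^Tf\ge s/2.$$

By (2), $\|y\|_1\le2st$. By (1) and Cauchy–Schwarz, $\|y\|^2\le2stp$.

For a state $i$ at node $u$, let $e_i=\max_{v:\,uv\in E}(|f_u-f_v|-\frac1{8t})_+$. Then $|((I-A)f)_i|\le\frac1{8t}+e_i$ and $\|e\|^2\le2N\mathcal E_{8t}(f)$. Consequently

$$\frac s2\le\frac{\|y\|_1}{8t}+\|y\|\|e\|\le\frac s4+\sqrt{4stpN\,\mathcal E_{8t}(f)}.$$

This gives $|S|\le64\,tp\,\mathcal E_{8t}(f)$, which is the first claim. The second follows from Proposition 2.

For the third, let $f$ be an extended Fiedler vector. Then $\|Qf\|^2=N$ and $\|(I-A)f\|^2\le2N\lambda$, and Proposition 1 applies. ∎

In particular, the proportionality $p=\Theta(t)$ seen in [1] is possible only when $t=\Omega(\lambda^{-1/2})$.

**Remark 2.** If $A$ is symmetric, the extended Fiedler vector has $f^T(I-A)f\le N\lambda$. The second eigenvalue of $A$ is then at least $1-\lambda$. Applying Proposition 1 to its eigenvector gives $p_A\ge1/(2\lambda)$.

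### C. Attaining the Bound

**Theorem 2.** *For every $T\ge1$ with $\lambda_T>0$, there is a network on $G$ with $O(\ell^2)$ states per node such that*

$$t_A=O(T\ell^3),\qquad p_A=O\Big(T\ell^7+\frac{\Delta\ell^4}{T\lambda_T}\Big).$$

The proof is in Section VII-B. The associated chain passes through a sequence of short, low-energy flows that together randomize its position. It moves quickly where the flow is heavy and slowly where the flow is light. The slowdown keeps disturbances from many states from crowding through a bottleneck at the same time.

The two theorems combine as follows. Let $R_G(T)$ be the infimum of $p_A$ over networks on $G$ with $t_A\le T$ and any number of states per node. We use the conventions $\inf\emptyset=1/0=\infty$.

**Theorem 3.** *There is an absolute constant $C$ such that, for every connected $G$ and every $T\ge1$,*

$$R_G(T)\ge\tfrac18\Gamma(8T),\qquad R_G(CT\ell^3)\le C\Delta\ell^8\,\Gamma(T).$$

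*When finite, the upper bound is achieved with $O(\ell^2)$ states per node. In particular, some such network has both $t_A$ and $p_A$ of order $\tilde O(\sqrt{\Delta/\lambda})$.*

*Proof.* The lower bound follows from Theorem 1, since $T\lambda_{8T}$ is nondecreasing. For the upper bound, apply Theorem 2 at horizon $\min\{T,T_*\}$. Its first term is $O(\ell^8\sqrt{\Delta/\lambda})$. Its second term is $O(\Delta\ell^4\Gamma(T))$ if $T<T_*$. If $T\ge T_*$, it is $O(\ell^3\sqrt{\Delta/\lambda})$ by Proposition 2. Taking $T=T_*$ gives the last claim. ∎

## V. Examples

### A. Tightness with One State per Node

**Proposition 3.** *For every connected $G$ and every $T\ge1$, there is a reversible network on $G$ with one state per node such that*

$$t_A=O(D^2T\ell),\qquad p_A=O\big(D^3\ell^2(T+n/T)\big).$$

The proof is in Section VII-C.

Let $G$ be the complete binary tree, and let $S$ be one subtree of the root. The ramp $\mathbf 1_S$ varies on a single edge, so Theorem 1 gives

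$$t_A\,p_A\ge(n-1)/128$$

for every network. Proposition 3 attains this curve up to polylogarithmic factors for all $1\le T\le\sqrt n$.

Thus convergence in time $\tilde O(1)$ is possible, but it forces $p_A=\tilde\Omega(n)$. The best robustness is $p_A=\tilde\Theta(\sqrt n)$: it is attained at $T=\sqrt n$, and Theorem 1 rules out anything better because $\lambda=O(1/n)$. It forces $t_A=\tilde\Omega(\sqrt n)$, although the diameter is logarithmic.

Doubly stochastic weights cannot reach this optimum, even with memory. For such weights $(A^T)^k\mathbf 1_S\le\mathbf 1$, so at most $N$ units of mass leave $S$ per step. With $x=Q\mathbf 1_S$, we get $x_k^T\mathbf 1_S\ge N|S|/4$ for $k\le|S|/4$. Then (1) gives $p_A=\Omega(n)$.

### B. Necessity of Memory

The line has $\lambda=\Theta(n^{-2})$, so its optimal robustness with memory is $\tilde\Theta(n)$. One state per node falls short by a power of $n$.

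**Proposition 4.** *Every network on the $n$-node line with one state per node has $p_A=\Omega(n^{6/5})$.*

*Proof.* Write $p=p_A\ge1$. After reflecting the line, we may assume that $L=\{1,\dots,\lceil n/2\rceil\}$ has $\pi(L)\ge1/2$. Let $\pi_L$ equal $\pi$ on $L$ and $0$ elsewhere.

A chain on a line is reversible. Proposition 1, applied to a second eigenvector, shows that its spectral gap is at least $1/(2p)$. The position function has Dirichlet form at most $1/2$, so its variance under $\pi$ is at most $p$. By Chebyshev's inequality, at most $5\sqrt p$ nodes carry at least $3/4$ of the mass. At least $1/4$ of the total mass lies on those nodes within $L$. Hence $\|\pi_L\|=\Omega(p^{-1/4})$.

Let $g=\pi_L/\|\pi_L\|^2$. Since $\pi^Tg=1$, the equation $(I-A)f=g-\mathbf 1$ has a solution. For $z\notin L$ it reads

$$A_{z,z-1}(f_{z-1}-f_z)=1+A_{z,z+1}(f_z-f_{z+1}),$$

with the last term absent at $z=n$. Downward induction gives $f_{z-1}-f_z\ge1$ for all $z\notin L$, so $\|Qf\|=\Omega(n^{3/2})$. On the other hand, Proposition 1 gives $\|Qf\|\le2p\|g\|=O(p^{5/4})$. ∎

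We do not claim that the exponent $6/5$ is sharp.

## VI. Conclusions

On a fixed topology, converging faster than $\lambda^{-1/2}$ has a cost in robustness. For bounded-degree graphs with polylogarithmic memory, $\lambda_T$ determines that cost up to polylogarithmic factors in time and robustness.

The results concern the spectral norm of the Gramian, and the weights are chosen with knowledge of the whole graph. We leave open the corresponding trade-off for the trace, the correct dependence on large degrees, and whether a constant number of states per node suffices.

## References

[1] T. Sarkar, M. Roozbehani, M. A. Dahleh, "Robustness in consensus networks," arXiv:1802.07321.

[2] L. Xiao, S. Boyd, S.-J. Kim, "Distributed average consensus with least-mean-square deviation," *J. Parallel Distrib. Comput.*, 2007.

[3] A. Jadbabaie, A. Olshevsky, "Scaling laws for consensus protocols subject to noise," arXiv:1508.00036.

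[4] H. Mohammadi, M. Razaviyayn, M. R. Jovanović, "Tradeoffs between convergence rate and noise amplification for momentum-based accelerated optimization algorithms," arXiv:2209.11920.

[5] B. Van Scoy, L. Lessard, "The speed-robustness trade-off for first-order methods with additive gradient noise," arXiv:2109.05059.

[6] H. Hao, P. Barooah, "Improving convergence rate of distributed consensus through asymmetric weights," arXiv:1203.2717.

[7] A. Olshevsky, J. N. Tsitsiklis, "Convergence speed in distributed consensus and averaging," *SIAM Review*, 2011.

[8] F. Chen, L. Lovász, I. Pak, "Lifting Markov chains to speed up mixing," *STOC*, 1999.

[9] K. Jung, D. Shah, J. Shin, "Distributed averaging via lifted Markov chains," arXiv:0908.4073.

[10] S. Apers, F. Ticozzi, A. Sarlette, "Lifting Markov chains to mix faster: limits and opportunities," arXiv:1705.08253.

[11] A. Sarlette, "Adding a single state memory optimally accelerates symmetric linear maps," arXiv:1412.0402.

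[12] S. Chatterjee, "Spectral gap of nonreversible Markov chains," arXiv:2310.10876.

[13] A. Eberle, F. Lörler, "Relaxation times of non-reversible Markov processes," arXiv:2607.10801.

[14] V. Maz'ya, *Sobolev Spaces*, Springer, 1985.

[15] M. Essid, J. Solomon, "Quadratically regularized optimal transport on graphs," *SIAM J. Sci. Comput.*, 2018.

[16] R. Khandekar, S. Rao, U. Vazirani, "Graph partitioning using single commodity flows," *J. ACM*, 2009.

[17] B. Haeupler, H. Räcke, M. Ghaffari, "Hop-constrained expander decompositions, oblivious routing, and distributed universal optimality," *STOC*, 2022.

[18] D. A. Levin, Y. Peres, *Markov Chains and Mixing Times*, 2nd ed., AMS, 2017.

## VII. Appendix

### A. Auxiliary Results

The first lemma bounds the Gramian by a quantity accumulated along the chain.

**Lemma 1.** *Let $A$ be primitive and stochastic of dimension $\nu\ge2$, and let $m>0$ satisfy $m^TA=m^T$. For every integer $K\ge t_A\lceil\log_2\nu\rceil$,*

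$$p_A\le t_A+\max_i\frac1{m_i}\,\mathbb E_i\sum_{k<K}m(X_k).$$

*Proof.* Let $x\perp\mathbf 1$ be a unit vector. Cauchy–Schwarz and invariance give

$$\Big(\sum_ix_i(A^k)_{ij}\Big)^2\le m_j\sum_i\frac{x_i^2}{m_i}(A^k)_{ij}.$$

Summing over $j$ yields $\|x_k\|^2\le\sum_i(x_i^2/m_i)\,\mathbb E_i\,m(X_k)$, which handles the terms $k<K$ in (1). By (2), $\|x_k\|^2\le\nu\,4^{-\lfloor k/t_A\rfloor}$, so the remaining terms sum to at most $t_A$. ∎

Next we construct the flows. Call $U\subset V$ *balanced* if $n/3\le|U|\le2n/3$, and put $d=\frac n{|U|}\mathbf 1_U$, so that $0\le d_v\le3$. A *flow into $U$* is a family $F_{uv}\ge0$, supported on an acyclic orientation of $E$, such that

$$w_v:=1+\sum_uF_{uv}=d_v+\sum_uF_{vu}\qquad(v\in V). \tag{3}$$

Its *route* is the random path that, at $v$, stops with probability $d_v/w_v$ and moves to $u$ with probability $F_{vu}/w_v$. Let $B_U(u,v)$ be the probability that the route from $u$ stops at $v$.

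**Lemma 2.** *If $\lambda_T>0$, every balanced $U$ has a flow with the following properties. First, $\mathbf 1^TB_U=d^T$. Second, from every starting node the route $\gamma$ visits at most $3\ell T$ nodes, and*

$$\mathbb E\sum_{v\in\gamma}w_v\le\frac{8\Delta\ell}{\lambda_T}+18\ell T,\qquad \mathbb E\sum_{v\in\gamma}\frac1{w_v}\le2\ln(2n). \tag{4}$$

*Proof.* Set $b=\mathbf 1-d$, $W=4/\lambda_T$ and $\theta=W/T$. Then $b\perp\mathbf 1$ and $|b_v|\le2$. The function

$$\phi\mapsto\tfrac12\sum_{uv\in E}(|\phi_u-\phi_v|-\theta)_+^2-b^T\phi$$

is continuously differentiable, invariant under adding constants, and coercive modulo constants. Take a minimizer $\phi$ with median $0$, and let $F_{uv}=(\phi_u-\phi_v-\theta)_+$ on edges. This flow is acyclic, and the first-order conditions are exactly (3).

*Length.* For $a\ge0$, let $f=\min\{(\phi-a)_+/W,1\}$. This is a ramp unless $\{f=1\}$ is empty. On an edge with $\phi_u\ge\phi_v$, the quantity $(f_u-f_v-1/T)_+$ is at most $F_{uv}/W$ and at most $f_u-f_v$. Hence

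$$\lambda_T|\{\phi\ge a+W\}|\le\mathcal E_T(f)\le\frac1W\sum_{u,v}F_{uv}(f_u-f_v)=\frac{b^Tf}W\le\frac{\lambda_T}2|\{\phi>a\}|.$$

Raising the level by $W$ thus at least halves the level set, so $\max\phi\le\ell W$. The same argument applies to $-\phi$. The range of $\phi$ is therefore at most $2\ell W=8\ell/\lambda_T$. Each move lowers $\phi$ by more than $\theta$, so a route makes at most $2\ell T$ moves.

*First sum.* Counting a stop as a drop of zero, the expected drop of $\phi$ at $v$ is

$$\sum_u\frac{F_{vu}}{w_v}(\phi_v-\phi_u)\ge\sum_u\frac{F_{vu}^2}{w_v}\ge\frac{(w_v-d_v)^2}{\Delta w_v}\ge\frac{w_v-6}\Delta .$$

The total drop along a route is at most $8\ell/\lambda_T$. Together with the length bound, this proves the first inequality in (4).

*Stopping law and second sum.* Fix numbers $r_v>0$. For each initial segment of a route, multiply its probability by the product of $r$ over its nodes. Let $z_v$ be the sum of these quantities over all starting nodes and all segments ending at $v$. Then

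$$z_v=r_v\Big(1+\sum_uz_uF_{uv}/w_u\Big),$$

which determines $z$ by induction in decreasing order of $\phi$.

For $r\equiv1$, the solution is $z=w$. Multiplying by the stopping probabilities gives $\mathbf 1^TB_U=d^T$.

For $r_v=2w_v/(2w_v-1)\ge e^{1/(2w_v)}$, the solution is $z=2w$. The sum over starting nodes of $\mathbb E\prod_{v\in\gamma}r_v$ is then $\sum_v2d_v=2n$. So every starting node has $\mathbb E\exp(\frac12\sum_{v\in\gamma}1/w_v)\le2n$, and Jensen's inequality completes the proof. ∎

Fix such a flow for every balanced set, and define

$$M_U=\frac{|U|}nB_U+\frac{|U^c|}nB_{U^c}.$$

This matrix is doubly stochastic. Each of its rows puts mass at least $1/3$ on each of $U$ and $U^c$. The next lemma adapts the potential argument of [16] to these matrices.

**Lemma 3.** *There are balanced sets $U_1,\dots,U_J$, with $J=O(\ell^2)$, such that every entry of $M_{U_1}\cdots M_{U_J}$ is at least $7/(8n)$.*

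*Proof.* For a doubly stochastic $Y$, let $y_v$ be row $v$ of $Y-\mathbf 1\mathbf 1^T/n$, and put $\Phi(Y)=\sum_v\|y_v\|^2$. Suppose $\Phi(Y)>0$. Let $a_v=\langle\xi,y_v\rangle$ for a standard Gaussian vector $\xi$, and note that $\sum_va_v=0$.

The variable $\sum_va_v^2$ has mean $\Phi(Y)$ and second moment at most $3\Phi(Y)^2$. By the Paley–Zygmund inequality, it is at least $\Phi(Y)/2$ with probability at least $1/12$. Also, $(a_u-a_v)^2\le8\ell\|y_u-y_v\|^2$ for all pairs, except with probability at most $n^2e^{-4\ell}<1/12$. Fix $\xi$ for which both events occur.

Let $U$ consist of $\lfloor n/2\rfloor$ nodes with the smallest values $a_v$, and let $\mu$ be a median separating them from the rest. For $u\in U$ and $v\notin U$,

$$(a_u-a_v)^2\ge(a_u-\mu)^2+(a_v-\mu)^2.$$

With $M=M_U$, the variance identity gives

$$\Phi(Y)-\Phi(MY)=\frac12\sum_{i,u,v}M_{iu}M_{iv}\|y_u-y_v\|^2\ge\frac1{24\ell}\sum_{i,v}M_{iv}(a_v-\mu)^2\ge\frac{\Phi(Y)}{48\ell}.$$

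Start from $\Phi(I)=n-1$ and choose the factors from right to left. After $O(\ell^2)$ factors, $\Phi\le(8n)^{-2}$, which implies the claim. ∎

### B. Proof of Theorem 2

**The network.** Each node has one *base* state. For each $j=1,\dots,J$, stage $j$ consists of two *lanes*, one for $U=U_j$ and one for $U=U_j^c$. A lane has one state per node and carries the data $F,w,d$ of its set $U$. Thus $N=2J+1$.

To *enter stage $j$ at $v$* means to go to the state of $v$ in one of the two lanes, choosing lane $U$ with probability $|U|/n$. To enter stage $J+1$ at $v$ means to go to the base state of $v$. Put $\tau=6J\ell T$ and $T_0=\lceil16\tau\rceil$. The transitions are as follows.

- From the base state of $v$, enter stage 1 at $v$ with probability $1/T_0$. Otherwise stay.
- From a lane state of $v$, stay with probability $T/(T+w_v)$. Move to $u$ in the same lane with probability $F_{vu}/(T+w_v)$. Enter the next stage at $v$ with probability $d_v/(T+w_v)$.

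These transitions respect $G$. A trip from the base through all stages and back has transition matrix $M_{U_1}\cdots M_{U_J}$, which is positive. Every state leads to the base. Every state is reachable from the base, because each $M_{U_j}$ is doubly stochastic. The diagonal is positive, so $A$ is primitive.

Let $m=T_0$ on base states, and $m=\frac{|U|}n(T+w_v)$ on the state of $v$ in lane $U$. Under $m$, the base and each stage pass on exactly one unit of mass per step at every node. By (3), each lane state receives and emits $|U|w_v/n$. Hence $m^TA=m^T$. Moreover, $m\ge T/3$ everywhere.

**Cost of a trip.** Within a lane, the chain follows a route and spends mean time $1+T/w_v$ at each visited node. By Lemma 2, the expected time in a lane is at most $3\ell T+2T\ln(2n)\le6\ell T$. So the base is reached from any state in expected time at most $\tau$.

A visit to $v$ contributes at most $(T+w_v)^2/w_v\le2w_v+2T^2/w_v$ in expectation to $\sum_km(X_k)$. By (4), the expected sum from any lane state until the base is reached is

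$$O\big(\ell^3(T^2+\Delta/\lambda_T)\big). \tag{5}$$

**Convergence time.** From an arbitrary state $i$, the chain reaches the base, stays for a time $H_1$, makes one trip to a base state $\zeta$, and stays there for a time $H_2$. Let $\sigma$ be the total time spent in lanes up to the arrival at $\zeta$.

The variables $H_1,H_2$ are geometric with mean $T_0$. They are independent of each other and of $(\sigma,\zeta)$. Markov's inequality gives $\Pr(\sigma>T_0)\le2\tau/T_0\le1/8$. By Lemma 3, the numbers $q_i(v)=\Pr_i(\zeta=v,\ \sigma\le T_0)$ therefore satisfy

$$\sum_v\min\{q_i(v),1/n\}\ge\tfrac78-\tfrac18=\tfrac34.$$

It follows that any two of the measures $q_i$ overlap in mass at least $1/2$.

If $\sigma\le T_0$, $H_1\le T_0$ and $H_2>2T_0$, then $X_{2T_0}=\zeta$. The last two events have probabilities at least $1/2$ and $1/16$. So row $i$ of $A^{2T_0}$ dominates $q_i/32$, and any two rows overlap in mass at least $1/64$. Dobrushin's contraction gives $\|A^{2T_0r}-\mathbf 1\pi^T\|_\infty\le2(63/64)^r$ for every integer $r\ge1$. Thus $t_A=O(T_0)=O(T\ell^3)$.

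**Robustness.** Apply Lemma 1 with $K=O(T_0\ell)$. Time in the base contributes at most $KT_0=O(T^2\ell^7)$ to $\sum_{k<K}m(X_k)$. The expected number of trips begun before time $K$, including a possible initial partial trip, is at most $1+K/T_0=O(\ell)$. By the strong Markov property, each contributes at most (5) in expectation. Dividing by $m_i\ge T/3$ gives

$$p_A=O\Big(T\ell^7+\frac{\Delta\ell^4}{T\lambda_T}\Big).\qquad∎$$

### C. Proof of Proposition 3

Take a spanning tree of depth at most $D$ with root $o$. Let $V_u$ be the subtree rooted at $u$, and let $n_u=|V_u|$. Give the edge from $u$ to its parent the conductance $n_u$, and put $m_u=T+4n_u$. Let $A_{uv}$ be the conductance of $uv$ divided by $m_u$, and place the remaining probability, which is at least $1/2$, on the diagonal. This chain is reversible with respect to $m$.

Since $\sum_{v\in V_u}n_v\le2Dn_u$, we have

$$\sum_{v\in V_u}m_v\le9DT\,n_u,\qquad \sum_{v\in V_u}m_v^2\le\beta n_u,\qquad \beta:=2T^2+64Dn. \tag{6}$$

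Cauchy–Schwarz along the paths to the root gives

$$\sum_vm_v(f_v-f_o)^2\le9D^2T\sum_{u\ne o}n_u\big(f_u-f_{\mathrm{parent}(u)}\big)^2.$$

The spectral gap is therefore at least $1/(9D^2T)$. Also, (6) gives $\pi_{\min}\ge1/(9Dn)$. A lazy reversible chain has $t_A=O(\mathrm{gap}^{-1}\log(4/\pi_{\min}))$ [18, Ch. 12], so $t_A=O(D^2T\ell)$.

Started at $u\ne o$, the chain spends expected time $m_v/n_u$ at $v\in V_u$ before it reaches the parent of $u$. Sum this along the path to $o$ and use (6). From any start, the root is reached in expected time at most $9D^2T$, and the expected sum of $m(X_k)$ before then is at most $D\beta$.

Choose an integer $K=O(D^2T\ell^2)$ with $K\ge\max\{t_A\ell,18D^2T\}$. The stationary chain reaches $o$ by time $K$ with probability at least $1/2$. By (6), the stationary mean of $m$ is at most $\beta/T$. The strong Markov property gives

$$\tfrac12\,\mathbb E_o\sum_{k<K}m(X_k)\le\mathbb E_\pi\sum_{k<2K}m(X_k)\le2K\beta/T.$$

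Since $m\ge T$, Lemma 1 yields

$$p_A\le t_A+\frac{D\beta+4K\beta/T}{T}=O\big(D^3\ell^2(T+n/T)\big).\qquad∎$$
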